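Claude

*Autonomous unpublished manuscript*

MSC 49K15, 91B62

# On the Half-Line Maximum Principle for Linear-Convex Problems with Active Infinite Horizon

**Abstract:** For the simplest dynamics with an active infinite horizon, Khlopin and Belyakov found Pontryagin multipliers on bounded intervals and, under three additional assumptions, on the half-line. The article determines how far the latter conclusion extends to the dynamics $\dot x=Ax+u'$ with the constraint $Cx+v'\le0$, constant matrices, and closed convex data. The answer depends on one integer $d(A,C)$, the observability rank of a distinguished set of rows of $C$. Every weakly overtaking optimal process of every such problem has a nonzero multiplier on the half-line if and only if $d\le1$. A multiplier normalized at the initial time always exists if and only if $d=0$. For one observable constraint, both properties hold exactly when $A$ has a real eigenvalue. For a periodic motion of a harmonic oscillator that has no nonzero multiplier, we find the exact growth of the terminal price that makes it optimal.

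**Keywords:** active infinite horizon, Pontryagin maximum principle, state constraints, weakly overtaking optimality, observability

## 1. Introduction

Khlopin and Belyakov [5] introduced infinite-horizon problems in which an action is chosen when the process ends. Their Theorem 1 concerns convex problems with the dynamics $\dot x=u'$ and the constraint $x(T)+v'(T)\le0$. It gives a multiplier on each bounded interval. To reach the half-line, it also assumes a recession property of the control sets, uniqueness of the normal to the initial set, and non-maximality of the initial reward. We ask how far this second conclusion can be improved.

Without state constraints, Halkin's method [4] normalizes the finite-horizon multipliers at time zero and passes to the limit. With constraints, a multiplier may vanish initially and become nonzero later, so the limit may be trivial. This difficulty is old in discrete-time capital theory. Malinvaud [6] excluded it by a nontightness assumption, and McFadden [7] gave a tight economy without supporting prices. Continuous-time theorems use an inward pointing condition [1], interiority of the solution [2], or summability of the dynamics together with measures that may charge infinity [11]; see also [8]. These are sufficient conditions for a multiplier to exist.

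We prove a necessary and sufficient condition for linear dynamics and constraints with constant matrices $A$, $C$ and arbitrary closed convex data. It uses the index $d=d(A,C)$ of Section 2.

- If $d=0$, a multiplier on the half-line exists and can be normalized at time zero. The setting of [5] belongs here.
- If $d=1$, a nonzero multiplier exists, but all multipliers may vanish on any prescribed bounded initial interval.
- If $d\ge2$, there may be no nonzero multiplier, even with compact continuous data and a strictly admissible process.

Section 3 proves the positive assertions. Section 4 constructs a counterexample for every pair $(A,C)$ with $d\ge1$ and computes the index for one constraint. Section 5 studies the harmonic oscillator.

## 2. The general statement

Fix an $n\times n$ matrix $A$ and an $m\times n$ matrix $C$ with nonzero rows $c_1,\dots,c_m$. Consider the problem

$$\text{maximize } J(T)\triangleq w''+\int_0^Tu''(t)\,dt+v''(T)\ \text{ as }T\uparrow\infty \tag{2.1}$$

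$$\text{s.t. }\ \dot x(t)=Ax(t)+u'(t),\quad u(t)=(u',u'')(t)\in U(t)\subset\mathbb R^{n+1}\ \text{ a.e.;} \tag{2.2}$$

$$x(0)=w',\quad w=(w',w'')\in W\subset\mathbb R^{n+1}; \tag{2.3}$$

$$v(T)=(v',v'')(T)\in V(T)\subset\mathbb R^{m+1},\quad Cx(T)+v'(T)\le0\quad\forall T\ge0. \tag{2.4}$$

Our only hypothesis is the following.

(H) The multimaps $U$ and $V$ are Lebesgue measurable; their values and the set $W$ are nonempty, closed, and convex.

A process $(x,w,u,v)$ is *admissible* if $u$ is locally summable, $v$ is measurable, $x$ is locally absolutely continuous, and (2.2)–(2.4) hold. It is *strictly admissible* if, moreover, $v$ is continuous and all inequalities in (2.4) are strict. As in [5], an admissible process $(\hat x,\hat w,\hat u,\hat v)$ is *weakly overtaking optimal* if $\limsup_{T\to\infty}[\hat J(T)-J(T)]\ge0$ for every admissible process.

The slacks and contact sets of $(\hat x,\hat w,\hat u,\hat v)$ are

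$$s_i(t)\triangleq-c_i\hat x(t)-\inf_{\varepsilon>0}\ \sup_{|\tau-t|<\varepsilon}\hat v_i'(\tau),\qquad Z_i\triangleq\{t\ge0\mid s_i(t)=0\}.$$

Each $s_i$ is lower semicontinuous and satisfies $0\le s_i\le-c_i\hat x-\hat v_i'$. Hence $Z_i$ is closed.

Consider triples $\mu=(\lambda,p_0,\eta)$, where $\lambda\ge0$, $p_0$ is a row vector, and $\eta_1,\dots,\eta_m$ are nonnegative Borel measures, finite on compact sets. Put

$$q(t)\triangleq p_0+\sum_i\int_{[0;t]}c_ie^{As}\,d\eta_i(s),\qquad p(t)\triangleq q(t)e^{-At}.$$

Thus $dp=-pA\,dt+\sum_ic_i\,d\eta_i$. Let $H(p,\lambda,u)\triangleq pu'+\lambda u''$. We call $\mu$ a *multiplier* on $[0;T]$, or on $\mathbb R_+$, if on that interval $\operatorname{supp}\eta_i\subset Z_i$ for all $i$ and

$$H(p_0,\lambda,\hat w)=\max_{w\in W}H(p_0,\lambda,w),\qquad H(p(t),\lambda,\hat u(t))=\max_{u\in U(t)}H(p(t),\lambda,u)\ \text{ a.e.} \tag{2.5}$$

A multiplier is *nonzero* if $(\lambda,p_0,\eta)\ne0$.

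To define the index, consider the closed convex cones

$$K\triangleq\{z\in\mathbb R^n\mid Ce^{At}z\le0\ \ \forall t\ge0\},\qquad K^*\triangleq\{p\mid pz\ge0\ \ \forall z\in K\}.$$

Call the row $c_i$ *rigid* if it vanishes on $K$, and put

$$N\triangleq\operatorname{span}\{c_iA^j\mid c_i\text{ is rigid},\ j\ge0\},\qquad d=d(A,C)\triangleq\dim N.$$

Since $e^{At}K\subset K$ for $t\ge0$, every element of $N$ vanishes on $K$. By analyticity, for every $\tau\ge0$,

$$N=\operatorname{span}\{c_ie^{At}\mid c_i\text{ is rigid},\ t>\tau\}. \tag{2.6}$$

## 3. Necessary conditions

**Theorem 1.** *Assume* (H) *and $d\le1$. Then every weakly overtaking optimal process in* (2.1)–(2.4) *has a nonzero multiplier on $\mathbb R_+$ such that*

$$p_0\in K^*,\qquad p(t)\in K^*\quad\forall t\ge0. \tag{3.1}$$

*If $d=0$, this multiplier can be chosen with $\lambda+|p_0|=1$.*

**Remark 1.** In [5], $A=0$ and the rows of $C$ are coordinate vectors. Hence $K\supset-\mathbb R^n_+$ and $d=0$. Theorem 1 gives a non-positive, non-decreasing $p$ on $\mathbb R_+$ without any of the three additional assumptions. The third one alone, $\hat w''\neq\sup_Ww''$, yields $p_0\ne0$ by (2.5).

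Like [4; 5], the proof passes to a limit of finite-horizon objects. Exact multipliers may be concentrated near the end of their interval, so we use approximate multipliers with $\lambda>0$.

*Proof.* Call $\delta=(\delta w,\delta u)$ a *variation* if $\hat w+\delta w\in W$, $\hat u(t)+\delta u(t)\in U(t)$ a.e., and $\delta u$ is measurable and bounded, with bounded support. Variations form a convex set. Define

$$\dot\xi_\delta=A\xi_\delta+\delta u',\quad\xi_\delta(0)=\delta w',\qquad g_\delta\triangleq\delta w''+\int_0^\infty\delta u''\,dt,$$

$$\Lambda(\mu,\delta)\triangleq H(p_0,\lambda,\delta w)+\int_0^\infty H(p(t),\lambda,\delta u(t))\,dt.$$

If $\delta u$ is supported in $[0;T]$, integration by parts gives

$$\Lambda(\mu,\delta)=\lambda g_\delta+p(T)\xi_\delta(T)-\sum_i\int_{[0;T]}c_i\xi_\delta\,d\eta_i. \tag{3.2}$$

Take a dense sequence $(w_j)$ in $W$. By the Castaing representation [9, Theorem 14.5], the measurable closed-valued multimap $U$ has measurable selectors $u_j$ whose values are dense in each $U(t)$. The *test variations* are $0$, the pairs $(w_j-\hat w,0)$, and the pairs $(0,1_E(u_j-\hat u))$ with

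$$E=\{t\in[t';t'']\mid u_j(t)-\hat u(t)\in B\}.$$

Here $t',t''$ are rational, and $B$ is an open ball with rational center and radius. Enumerate the test variations as $\delta_0=0,\delta_1,\dots$ By density and Lebesgue differentiation, (2.5) holds on $[0;T]$ as soon as $\Lambda(\mu,\delta_j)\le0$ for all $\delta_j$ supported in $[0;T]$.

**Approximate multipliers.** Put $b_i(t)\triangleq\inf_{\tau\ge0}(s_i(\tau)+|t-\tau|)$. This function is continuous, satisfies $0\le b_i\le s_i$, and has the zero set $Z_i$.

Suppose that a variation is supported in $[0;T]$, that $C\xi_\delta\le b$ on $[0;T]$, and that $\xi_\delta(T)\in K$. Then $C\xi_\delta\le0$ after $T$, so the process $(\hat x+\xi_\delta,\hat w+\delta w,\hat u+\delta u,\hat v)$ is admissible. After $T$ its payoff equals $\hat J+g_\delta$. Hence $g_\delta\le0$.

For a natural $k$, choose $T_k\ge k$ beyond the supports of $\delta_0,\dots,\delta_k$. The map

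$$\delta\mapsto\big(g_\delta,\ (C\xi_\delta-b)|_{[0;T_k]},\ \xi_\delta(T_k)\big)\in\mathbb R\times\mathcal C([0;T_k];\mathbb R^m)\times\mathbb R^n$$

sends $\operatorname{co}\{\delta_0,\dots,\delta_k\}$ onto a compact convex set. We have just seen that this set misses the closed convex set $[1/k;\infty)\times\{\varphi\le0\}\times K$. Therefore some functional

$$(g,\varphi,z)\mapsto\lambda^kg-\sum_i\int\varphi_i\,d\eta_i^k+\pi^kz$$

has its maximum on the first set strictly below its infimum on the second. Finiteness of the infimum forces $\lambda^k\ge0$, $\eta_i^k\ge0$, and $\pi^k\in K^*$. The infimum then equals $\lambda^k/k$.

Extend $\eta^k$ by zero, and choose $p_0^k$ so that $p^k(T_k)=\pi^k$. By (3.2), the triple $\mu^k=(\lambda^k,p_0^k,\eta^k)$ satisfies

$$\Lambda(\mu^k,\delta_j)+\sum_i\int b_i\,d\eta^k_i<\frac{\lambda^k}{k},\qquad j=0,\dots,k. \tag{3.3}$$

Taking $j=0$ shows that $\lambda^k>0$.

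Let $z\in K$ and $t\le T_k$. Since $c_ie^{A(s-t)}z\le0$ for $s\ge t$, we have $p^k(t)z\ge\pi^ke^{A(T_k-t)}z\ge0$. Likewise, $q^k(T_k)z=\pi^ke^{AT_k}z\ge0$ gives

$$\sum_i\int|c_ie^{As}z|\,d\eta_i^k(s)\le p_0^kz. \tag{3.4}$$

Thus $\mu^k$ satisfies (3.1) on $[0;T_k]$.

Now take $z$ in the relative interior of $K$, and let $c_i$ be non-rigid. The operator $e^{As}$ maps $\operatorname{span}K$ onto itself. So $c_ie^{As}$ is non-positive and not identically zero on $K$, whence $c_ie^{As}z<0$ for all $s\ge0$. By (3.4), for each $T$ there is $M_T$, independent of $k$, such that

$$\eta_i^k([0;T])\le M_T|p_0^k|\quad\text{for every non-rigid }c_i. \tag{3.5}$$

**Passage to the limit.** Write $\|\mu\|_T\triangleq\lambda+|p_0|+\sum_i\eta_i([0;T])$. The relations above survive multiplication of $\mu^k$ by a positive number. Weak\* compactness gives two facts.

(L1) If $\|\mu^k\|_T=1$ for a fixed $T$, then every subsequence has a further subsequence converging weakly\* on $[0;T]$. Its limit is a multiplier on $[0;T]$ with $\|\mu\|_T=1$.

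(L2) If $\sup_k\|\mu^k\|_T<\infty$ for every $T$, then a subsequence converges vaguely to a multiplier $\mu$ on $\mathbb R_+$ satisfying (3.1). Along this subsequence, $\|\mu\|_S\ge\limsup_k\|\mu^k\|_S$ for every $S$.

Indeed, in both cases (3.3) with $j=0$ yields $\int b_i\,d\eta_i=0$, so $\operatorname{supp}\eta_i\subset Z_i$. Next, (3.2) and (3.3) yield $\Lambda(\mu,\delta_j)\le0$ for the test variations supported in the interval concerned. In (L2) we apply (3.2) at a point $T$ that is not an atom of $\eta$. At such points $p^k\to p$, so (3.1) follows by right continuity. The last inequality in (L2) holds because $[0;S]$ is compact.

**The case 1: $d=0$.** No row is rigid. Normalize $\lambda^k+|p_0^k|=1$ and apply (3.5) and (L2).

**The case 2: $d=1$.** Now $N=\mathbb R\ell$ and $\ell A=\alpha\ell$ for a real $\alpha$. Each rigid row is $c_i=\kappa_i\ell$ with $\kappa_i\ne0$. Let $Z_\pm$ be the union of the sets $Z_i$ over the rigid rows with $\pm\kappa_i>0$. Define

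$$E_\pm\triangleq\{t\mid\pm\ell(u_j'(t)-\hat u'(t))>0\text{ for some }j\},$$

$$G_\pm\triangleq\{T\ge0\mid E_\pm\cap[\tau;T]\text{ is a null set for some }\tau\in Z_\pm\cap[0;T]\}.$$

Since $Z_\pm$ are closed, so are $G_\pm$. Also, $Z_\pm\subset G_\pm$.

Call a triple *latent* if $\lambda=0$, $p_0=0$, $\operatorname{supp}\eta_i\subset Z_i$ for all $i$, and $\eta_i=0$ for all non-rigid rows. For such a triple, $q=\psi\ell$ with a scalar function $\psi$, and $p(t)=e^{-\alpha t}\psi(t)\ell$. It satisfies (3.1), because $\ell$ vanishes on $K$. It is a multiplier exactly when

$$\psi\le0\ \text{ a.e. on }E_+,\qquad\psi\ge0\ \text{ a.e. on }E_-. \tag{3.6}$$

If a nonzero latent multiplier on $\mathbb R_+$ exists, we are done. Assume that none does.

We claim that $G_+\cap G_-=\varnothing$. Let $T$ belong to both sets, with corresponding points $\tau_+$ and $\tau_-$, say $\tau_+\le\tau_-$. Place atoms at these points that contribute $\ell$ and $-\ell$ to $q$. Then $\psi=1$ on $[\tau_+;\tau_-)$ and $\psi=0$ elsewhere. This nonzero latent triple satisfies (3.6), a contradiction.

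**The case 2a): the complement of $G_+\cup G_-$ is unbounded.** Fix $T$ in this complement. We claim that $\|\mu^k\|_T/(\lambda^k+|p_0^k|)$ is bounded. Otherwise (L1) and (3.5) give a nonzero latent multiplier on $[0;T]$.

Suppose that $\psi(T)>0$. Then $Z_+\cap[0;T]$ is nonempty; let $\tau$ be its largest point. The function $\psi$ is non-increasing on $[\tau;T]$, hence positive there. By (3.6), $T\in G_+$, which is false. In the same way $\psi(T)<0$ is impossible. So $\psi(T)=0$, and extending $\eta$ by zero gives a nonzero latent multiplier on $\mathbb R_+$. This contradiction proves the claim.

Since $T$ can be arbitrarily large, we normalize $\lambda^k+|p_0^k|=1$ and apply (L2).

**The case 2b): $[S;\infty)\subset G_+\cup G_-$ for some $S$.** A half-line is connected, so it lies in one of these disjoint closed sets, say in $G_+$. Then $Z_-\cap[S;\infty)=\varnothing$.

Moreover, $E_+\cap[T;\infty)$ has positive measure for every $T\ge S$. Otherwise, since $T\in G_+$, the set $E_+\cap[\tau;\infty)$ is null for some $\tau\in Z_+$. A single atom at $\tau$ would then be a nonzero latent multiplier.

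Normalize $\|\mu^k\|_S=1$. The measures of the non-rigid rows are locally bounded, uniformly in $k$, by (3.5). The same holds for the rows with $\kappa_i<0$, by (3.3) with $j=0$ and the positivity of $b_i$ on $[S;\infty)$. It remains to bound

$$\psi_+^k(T)\triangleq\sum_{\kappa_i>0}\kappa_i\int_{[0;T]}e^{\alpha s}\,d\eta^k_i(s),\qquad T\ge S.$$

The half-space $\{\ell u'>0\}$ is a countable union of rational balls. Hence some test variation $\delta=(0,\delta u)$ supported in $[T;\infty)$ has $\ell\,\delta u'\ge0$, with strict inequality on a set of positive measure. The function $\psi^k_+$ is non-decreasing, and all other contributions to $\Lambda(\mu^k,\delta)$ are bounded. So, for large $k$, (3.3) gives

$$1\ge\Lambda(\mu^k,\delta)\ge\psi^k_+(T)\int e^{-\alpha t}\ell\,\delta u'(t)\,dt-\text{const}.$$

Thus $\psi^k_+(T)$ is bounded. Now (L2) gives a multiplier with $\|\mu\|_S\ge1$. $\square$

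**Remark 2.** For $d=1$, the measures alone can carry the nontriviality only if two opposite rigid constraints are in contact simultaneously. Indeed, let $p_0=0$ and $p\equiv0$. Evaluating $q$ at a relative interior point of $K$ shows that the non-rigid measures vanish. The remaining ones cancel, so they are supported in $Z_+\cap Z_-$.

## 4. Counterexamples

By (L1), a weakly overtaking optimal process has a nonzero multiplier on every bounded interval, whatever $d$ is. On the half-line, neither assertion of Theorem 1 extends to any further pair of matrices.

**Theorem 2.** *Let $(A,C)$ be any pair with $d\ge1$, and let $S>0$. There exist data satisfying* (H), *with compact $W$ and compact-valued Hausdorff continuous $U$ and $V$, for which* (2.1)–(2.4) *has a strictly admissible process and a weakly overtaking optimal process. For the latter:*

*a) every multiplier on $\mathbb R_+$ has $\lambda=0$, $p_0=0$, and $\eta|_{[0;S]}=0$;*

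*b) if $d\ge2$, the only multiplier on $\mathbb R_+$ is zero.*

The construction uses an infinite chain of quadratic inequalities. Finite chains of this kind are a standard source of degeneracy in semidefinite programming; see [10].

*Proof.* Let $P$ be the orthogonal projection onto $\{\gamma^\top\mid\gamma\in N\}$. We claim that, for all positive $\tau,R,\varepsilon$, there exist $\theta>\tau$ and $\beta>0$ such that

$$|y|\le R,\ \ |Py|\ge\varepsilon\quad\Longrightarrow\quad\max_i\max_{t\in[\tau;\theta]}c_ie^{At}y\ge2\beta. \tag{4.1}$$

Indeed, if $Ce^{At}y\le0$ for all $t\ge\tau$, then $e^{At}y\in K$ for these $t$, and (2.6) gives $Py=0$. Hence the increasing open sets $\{y\mid\max_i\max_{[\tau;\tau+j]}c_ie^{At}y>1/j\}$ cover $\{Py\ne0\}$. Compactness proves (4.1).

**The parameters.** We choose times $t_k$, rigid rows $c_{i_k}$, and radii $r_k$ by induction. Write

$$\gamma_k\triangleq\frac{c_{i_k}e^{At_k}}{|c_{i_k}e^{At_k}|}\in N,\qquad R_k\triangleq1+2\sum_{j<k}r_j,\qquad f_k(s)\triangleq s+\sqrt{2r_ks}.$$

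Start with $t_1=S+1$ and any rigid row. At step $k$, make the following choices in order.

1. Take $\varepsilon_k>0$ with $f_1\circ\dots\circ f_{k-1}(\varepsilon_k)\le1/k$.
2. Take $\theta_k,\beta_k$ from (4.1) for $(\tau,R,\varepsilon)=(t_k,R_k,\varepsilon_k)$.
3. If $d=1$, take any $t_{k+1}>\theta_k+1$ and $i_{k+1}=i_k$; then $\gamma_{k+1}=\gamma_k$. If $d\ge2$, use (2.6) to take $t_{k+1}>\theta_k+1$ and $i_{k+1}$ so that $\gamma_k$ and $\gamma_{k+1}$ are linearly independent.
4. In either case $1+\gamma_{k+1}\gamma_k^\top>0$. Take $r_k$ with $r_k(1+\gamma_{k+1}\gamma_k^\top)>R_k$.

**The data.** Consider the balls

$$D_k\triangleq\{\Delta=(\Delta',\Delta'')\in\mathbb R^{n+1}\mid|\Delta|^2\le-2r_k\gamma_k\Delta'\}.$$

The ball $D_k$ has radius $r_k$, and its normal cone at $0$ is $\mathbb R_+(\gamma_k,0)$. Put $W\triangleq\{|w'|\le1\}\times\{0\}$ and

$$U(t)\triangleq\{2\sin^2(\pi(t-\theta_k))\,(e^{At}\Delta',\Delta'')\mid\Delta\in D_k\}\quad\text{for }t\in[\theta_k;\theta_k+1].$$

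At all other times put $U(t)\triangleq\{0\}$.

For any solution of (2.2)–(2.3), the vector $e^{-At}x(t)$ has a constant value $y_k$ on $[t_k;\theta_k]$. Moreover, $y_{k+1}=y_k+\Delta_k'$ with $\Delta_k\in D_k$, where $\Delta_k''$ is the reward earned on $[\theta_k;\theta_k+1]$. In particular, $|y_k|\le R_k$. Every sequence $\Delta_k\in D_k$ can be realized.

Let $\bar x$ be a trajectory with $\bar y_1=-\gamma_1^\top$ and $\bar\Delta_k=(-r_k(\gamma_k+\gamma_{k+1})^\top,0)\in D_k$. By the choice of the radii, $\gamma_k\bar y_k<0$ for all $k$. Define

$$\chi_i(t)\triangleq\min\big(1,\operatorname{dist}(t,\{t_k\mid i_k=i\})\big),\qquad\bar a(t)\triangleq\max_i\frac{(c_i\bar x(t))^+}{\chi_i(t)},$$

with the conventions $\operatorname{dist}(t,\varnothing)=\infty$ and $0/0=0$. Each numerator vanishes near the zeros of its denominator, so $\bar a$ is continuous.

Take positive continuous functions $\beta$ and $M$ with $\beta\le\beta_k$ and $M\ge R_k/\beta_k$ on $[t_k;\theta_k]$. Finally, put

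$$V(T)\triangleq\big\{\big(-(\beta(T)+a)\chi(T),\,-M(T)a\big)\ \big|\ 0\le a\le\bar a(T)\big\}.$$

The trajectory $\bar x$ with the action $a=\bar a$ is strictly admissible.

**Optimality.** We claim that the process $\hat x=0$, $\hat w=0$, $\hat u=0$, $a=0$ is weakly overtaking optimal. Since $\hat J\equiv0$, we must show that $\liminf_{T\to\infty}J(T)\le0$ for every admissible process.

Suppose that $|Py_k|\ge\varepsilon_k$. By (4.1) and (2.4), $2\beta_k\le\beta_k+a(T)$ for some $T\in[t_k;\theta_k]$. At this time $J(T)\le\sum_{j<k}r_j-R_k<0$. If this happens for infinitely many $k$, the claim follows.

Otherwise $|Py_k|<\varepsilon_k$ for all large $k$. The constraint at $t_j$ gives $\gamma_jy_j\le0$, whence

$$|\Delta_j|^2\le2r_j(\gamma_jy_j-\gamma_jy_{j+1})\le2r_j|Py_{j+1}|. \tag{4.2}$$

Therefore $|Py_j|\le f_j(|Py_{j+1}|)$. Each $f_j$ is increasing and satisfies $f_j(s)\ge s$. Iterating, we obtain $|Py_j|\le1/k$ for every $j$ and all large $k$. So all $Py_j$ vanish, and by (4.2) all $\Delta_j$ vanish. Then $J(t_k)\le0$ for every $k$, which proves the claim.

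**Multipliers.** The contact sets of the optimal process are $Z_i=\{t_k\mid i_k=i\}$. Thus a multiplier on $\mathbb R_+$ has $\eta|_{[0;S]}=0$, and (2.5) for $W$ gives $p_0=0$.

The function $q$ has a constant value $q_k$ on $[t_k;t_{k+1})$, and $q_{k+1}-q_k\in\mathbb R_+\gamma_{k+1}$. By (2.5), the pair $(q_k,\lambda)$ is normal to $D_k$ at $0$. Hence $\lambda=0$ and $q_k\in\mathbb R_+\gamma_k$. This proves a).

If $d\ge2$, then $q_k\in\mathbb R\gamma_k\cap\mathbb R\gamma_{k+1}=\{0\}$ for every $k$. So all atoms of $\eta$ vanish, which proves b). $\square$

**Remark 3.** Replacing $\bar a$ by $0$ removes the terminal action and preserves the optimal process and its multipliers. The classification by $d$ is therefore also exact for ordinary state constraints $Cx(t)\le b(t)$ with continuous $b$.

**Remark 4.** If $2\le d<n$, then b) can hold even though every bounded interval carries a multiplier with $\lambda=1$. Here we no longer claim a strictly admissible process.

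Take a unit vector $\nu$ with $P\nu=0$, and consider the closed convex cones

$$Q_k\triangleq\{(q,\lambda)\mid\lambda\ge0,\ \ q\gamma_k^\top\ge0,\ \ |q|^2-(q\gamma_k^\top)^2\le\lambda\,q\gamma_k^\top,\ \ q\nu\ge k\lambda\}.$$

Intersect $W$ with $\{\nu^\top w'=0\}$, and intersect $D_k$ with the polar cone $Q_k^\circ$. Shrinking the sets preserves the optimality of the zero process.

The cone $Q_k^\circ$ contains $(-\gamma_k^\top,0)$ and lies in $\{\gamma_k\Delta'\le0\}$. So $D_k\cap Q_k^\circ$ generates a dense subcone of $Q_k^\circ$, and its normal cone at $0$ is $Q_k$. Condition (2.5) now reads $p_0\in\mathbb R\nu^\top$ and $(q_k,\lambda)\in Q_k$.

On $[0;t_j]$ this condition is met by $\lambda=1$, $p_0=j\nu^\top$, and sufficiently large atoms chosen successively. On $\mathbb R_+$, the inequalities $p_0\nu=q_k\nu\ge k\lambda$ force $\lambda=0$. Then $q_k\in\mathbb R_+\gamma_k$ and $p_0=0$, and the multiplier vanishes as before.

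**Corollary 1.** *Let $C$ consist of one row $c$. Let $X$ be the sum of the root subspaces of $A$ for its real eigenvalues. Then $d=0$ if $c|_X\ne0$, and $d\ge2$ otherwise.*

*In particular, let $(A,c)$ be observable. Then all weakly overtaking optimal processes, for all data satisfying* (H), *have nonzero multipliers on $\mathbb R_+$ if and only if $A$ has a real eigenvalue. This is always so for odd $n$.*

Real eigenvalues play a similar part in Brammer's criterion of positive controllability [3].

*Proof.* Suppose that $cz\ne0$ for some $z\in X$. Then $ce^{At}z$ is a nonzero exponential polynomial with real exponents, so it has a strict constant sign on some $[\tau;\infty)$. One of the vectors $\pm e^{A\tau}z$ lies in $K$, and $c$ does not vanish on it. Hence $d=0$.

Suppose that $c|_X=0$. For a pair of eigenvalues $\alpha\pm i\omega$ with $\omega>0$, consider the operator $I+e^{-\pi\alpha/\omega}e^{\pi A/\omega}$. It maps $K$ into $K$, does not increase $cz$ on $K$, and is nilpotent on the root subspaces of this pair. Apply the $n$th powers of all such operators to $z\in K$. We obtain $z'\in X$ with $0=cz'\le cz\le0$. So $c$ is rigid.

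If $d$ were $1$, then $cA$ would be a real multiple of $c$. The row $c$ would vanish on the remaining root subspaces too, contrary to $c\ne0$. Hence $d\ge2$.

Finally, $X$ is invariant under $A$. For an observable pair, $c|_X=0$ therefore means that $X=\{0\}$. $\square$

For the simplest dynamics $A=0$ we have $K=\{z\mid Cz\le0\}$. Upper bounds on all coordinates give $d=0$. Adding lower bounds on $j$ of them gives $d=j$, so all three regimes already occur in the plane.

## 5. Example

The control sets in Theorem 2 depend on time. We now take the harmonic oscillator, for which $d=2$, with a fixed control segment.

Put $t_k\triangleq3\pi k/2$ for $k\ge0$. Let $(\hat x,\hat u)$ be the $3\pi/2$-periodic pair with

$$(\hat x,\hat u)=(\sin t,\ 0)\ \text{ on }[0;\pi),\qquad(\hat x,\hat u)=(1+\cos t+\sin t,\ 1)\ \text{ on }[\pi;3\pi/2).$$

The function $\hat x$ is continuously differentiable and solves $\ddot x+x=\hat u$. Given a continuous non-increasing function $\epsilon:\mathbb R_+\to(0;1]$, consider the following problem with a free initial state:

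$$\begin{aligned}\text{maximize }&J(T)\triangleq1-\dot x(0)-a(T)\ \text{ as }T\uparrow\infty,\\ \text{s.t. }&\ddot x+x=u,\quad0\le u\le1\ \text{ a.e.},\\ &a(T)\ge0,\quad x(T)\le\hat x(T)+(1+a(T))\,\epsilon(T)\sin^2\tfrac{2T}3\quad\forall T\ge0.\end{aligned}$$

This is a problem (2.1)–(2.4) for the state $(x,\dot x)$. The terminal payment $a(T)$ raises the ceiling at a price proportional to $1/\epsilon(T)$. It cannot raise the ceiling at the times $t_k$.

The shifted motion $\hat x(t+5\pi/4)$ equals $1-\sqrt2<0$ at these times. With a suitable continuous payment, it is strictly admissible.

**Theorem 3.** *The process $(\hat x,\hat u)$ with $a\equiv0$ has no nonzero multiplier on $\mathbb R_+$. It is weakly overtaking optimal if and only if*

$$\sum_{k=0}^\infty2^{-k}\ln\frac1{\epsilon(t_k)}=\infty. \tag{5.1}$$

For $\epsilon(t)=\exp(-e^{\kappa t})$ with $\kappa>0$, condition (5.1) means $\kappa\ge\frac{2\ln2}{3\pi}$.

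*Proof.* The contact set is $\{t_k\}$, and (2.5) gives $p_0=(0,\lambda)$. The component $p_2$ is continuous. Between contacts it solves $\ddot p_2+p_2=0$, and $p_1=-\dot p_2$.

By (2.5), $p_2\le0$ on $[t_k;t_k+\pi]$. Since $p_2(t_k+\pi)=-p_2(t_k)$, we get $p_2(t_k)=0$ for all $k$. A solution of this equation with two zeros at distance $3\pi/2$ vanishes. Thus $p\equiv0$, $\lambda=p_2(0)=0$, and $\eta=0$.

For an admissible process, put $\xi=x-\hat x$, $h=u-\hat u$, $\alpha_k=-\xi(t_k)\ge0$, and $z_k=-\dot\xi(t_k)$. Then $J(T)=z_0-a(T)$. For $0\le t\le3\pi/2$,

$$\xi(t_k+t)=-\alpha_k\cos t-z_k\sin t+\int_0^t\sin(t-s)\,h(t_k+s)\,ds. \tag{5.2}$$

Differentiating at $t=3\pi/2$, we obtain

$$z_{k+1}=\alpha_k+\int_0^{3\pi/2}h(t_k+s)\sin s\,ds. \tag{5.3}$$

The integrand in (5.3) is nonnegative because $0\le u\le1$.

**The case 1: the process is not optimal.** Take an admissible process with $\liminf J>0$. Then $z_0>0$, and $a(T)\le z_0$ for large $T$. With $\beta_k\triangleq(1+z_0)\epsilon(t_k)$, we have for large $k$

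$$\xi(t)\le\beta_k\sin^2\tfrac{2t}3\quad\text{on }[t_k;t_{k+1}]. \tag{5.4}$$

We claim that $\alpha_k>0$ for all large $k$. If $\alpha_k=0$, then (5.4) on both sides of $t_k$ gives $z_k=0$. By (5.3), $h=0$ a.e. on $[t_{k-1};t_k]$. So $\xi$ vanishes there, and $\alpha_{k-1}=z_{k-1}=0$. Backward induction yields $z_0=0$, a contradiction.

Let $0\le r\le\pi/2$. Since $h\le0$ on $[t_{k+1}-r;t_{k+1}]$,

$$\xi(t_{k+1}-r)=z_{k+1}\sin r-\alpha_{k+1}\cos r-\int_0^r\sin(r-s)\,|h(t_{k+1}-s)|\,ds.$$

By (5.3), $z_{k+1}\ge\alpha_k+\int_0^r|h(t_{k+1}-s)|\cos s\,ds$. Also, $\sin(r-s)\le\sin r\cos s$. Together with (5.4), this gives

$$\alpha_k\sin r-\alpha_{k+1}\cos r\le\xi(t_{k+1}-r)\le\beta_k\sin^2r.$$

The choice $r=\pi/2$ yields $\alpha_k\le\beta_k\le1+z_0$. The choice $\sin r=\alpha_k/(2\beta_k)$ then yields $\alpha_{k+1}\ge\alpha_k^2/(4\beta_k)$, that is,

$$2^{-k-1}\ln\frac1{4\beta_k}\le2^{-k-1}\ln\alpha_{k+1}-2^{-k}\ln\alpha_k.$$

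The right side telescopes, and the $\alpha_k$ are bounded above. Hence the series in (5.1) converges.

**The case 2: the series converges.** We construct a better process. For $k\ge-1$, define

$$\ln\alpha_k\triangleq-\sum_{j\ge1}2^{-j}\ln\frac{16}{\epsilon(t_{k+j})}.$$

This sequence is non-increasing, $0<\alpha_k\le1/16$, and $\alpha_{k+1}=16\alpha_k^2/\epsilon(t_{k+1})$. Put $z_0\triangleq\alpha_{-1}$. Define $\tau_k\in(0;\pi/2)$ and $z_{k+1}$ by

$$\sin\tau_k=z_k+\alpha_{k+1},\qquad z_{k+1}=\alpha_k+1-\cos\tau_k.$$

By induction, $0<z_k\le2\alpha_{k-1}$. Indeed, this bound gives $z_k+\alpha_{k+1}\le3\alpha_{k-1}<1$, so $\tau_k$ exists. Then $z_{k+1}\le\alpha_k+\sin^2\tau_k\le\alpha_k+9\alpha_{k-1}^2\le2\alpha_k$.

Start from $\xi(0)=-\alpha_0$, $\dot\xi(0)=-z_0$. Take $h=1$ on the intervals $[t_k;t_k+\tau_k]$ and $h=0$ elsewhere. By (5.2) and induction,

$$\xi(t_k+t)=\alpha_{k+1}\sin t-z_{k+1}\cos t\quad\text{for }t\in[\tau_k;3\pi/2].$$

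In particular, $\xi(t_k)=-\alpha_k$ and $\dot\xi(t_k)=-z_k$ for all $k$.

For $t\in[\tau_k;3\pi/2]$ we have $|\dot\xi(t_k+t)|\le3\alpha_k$. For $t\in[0;\tau_k]$, the derivative equals $(1+\alpha_k)\sin t-z_k\cos t$. It increases there, so it is also at most $3\alpha_k$.

Put $\rho\triangleq\min(t,3\pi/2-t)$ and integrate from the nearer end of the period. Since $\alpha_k\ge\alpha_{k+1}$,

$$\xi(t_k+t)\le3\alpha_k\rho-\alpha_{k+1}\le\frac{9\alpha_k^2\rho^2}{4\alpha_{k+1}}=\epsilon(t_{k+1})\Big(\frac{3\rho}8\Big)^2\le\epsilon(t_k+t)\sin^2\frac{2t}3.$$

The last step uses $\sin(2t/3)=\sin(2\rho/3)\ge4\rho/(3\pi)\ge3\rho/8$. Thus $\hat x+\xi$ is admissible with $a\equiv0$. Its payoff is $J\equiv z_0>0=\hat J$, so $(\hat x,\hat u)$ is not optimal. $\square$

## 6. Conclusion

For constant matrices and closed convex data, the half-line conclusion of [5, Theorem 1] has an exact range. Normalization at the initial time is always possible precisely when $d=0$. A nonzero multiplier always exists precisely when $d\le1$. Beyond this range, compactness, continuity in time, and a strictly admissible process do not restore the conclusion. We have not treated nonconvex control sets, time-dependent matrices, or rewards that depend directly on the current state.

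## References

1. Basco V., Cannarsa P., Frankowska H. Necessary conditions for infinite horizon optimal control problems with state constraints. *Math. Control Relat. Fields*, 2018, vol. 8, pp. 535–555.
2. Bosi S., Desmarchelier D., Pham N.-S. A note on first-order and transversality conditions in infinite-horizon continuous-time optimal control models. arXiv:2603.26256, 2026.
3. Brammer R. F. Controllability in linear autonomous systems with positive controllers. *SIAM J. Control*, 1972, vol. 10, no. 2, pp. 339–353.
4. Halkin H. Necessary conditions for optimal control problems with infinite horizons. *Econometrica*, 1974, vol. 42, no. 2, pp. 267–272.
5. Khlopin D. V., Belyakov A. O. On optimal control problems with active infinite horizon. *The Bulletin of Irkutsk State University. Series Mathematics*, 2025, vol. 54, pp. 64–77.
6. Malinvaud E. Efficient capital accumulation: a corrigendum. *Econometrica*, 1962, vol. 30, no. 3, pp. 570–573.
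7. McFadden D. An example of the non-existence of Malinvaud prices in a tight economy. *J. Math. Econom.*, 1975, vol. 2, pp. 17–19.
8. Pereira F., Silva G. Necessary conditions of optimality for state constrained infinite horizon differential inclusions. *50th IEEE Conference on Decision and Control and European Control Conference*. IEEE, 2011, pp. 6717–6722.
9. Rockafellar R. T., Wets R. J.-B. *Variational Analysis.* Berlin, Springer, 1998.
10. Sturm J. F. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000, vol. 10, no. 4, pp. 1228–1248.
11. Tauchnitz N. Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints. arXiv:2007.09692, 2020.
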